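\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\En}{\mathcal E}
\newcommand{\Ex}{\mathbb E}

\begin{document}

\title{Robust Network Enhancement Between the Bounds:\\ Constant-Factor Approximations for Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study network enhancement when a prescribed number $N$ of spanning trees must reach a utility target. The upper- and lower-bound problems of Rezaei and Wei are the two extreme values of $N$. We show that every $N$ admits a constant-factor approximation of the cost, with a loss in the target that vanishes in relative terms when utilities lie in a fixed positive range. The main case is the one in which a majority of the trees must succeed. For it we give a deterministic $5.78$-approximation with target loss $10W\sqrt n$, where $n$ is the number of vertices and $W$ is the largest enhanced edge utility. The algorithm rests on a decomposition theorem: the drop in a Laplacian log-determinant caused by weakening a set of edges can be recovered from small pieces of that set at a comparable cost per unit. The same theorem gives a constant-factor approximation, with no loss in the target, for the cheapest way to reduce the number of spanning trees below a given bound. We complete the picture with an algorithm for the minority case and with hardness results for both cases.
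\end{abstract}

\section{Introduction}

Power and water distribution networks are commonly operated along one spanning tree at a time, and the tree is changed when lines fail or undergo maintenance. Upgrading a few edges therefore affects exponentially many configurations at once. Rezaei and Wei~\cite{RW} model this decision on a graph $\mathcal G=(V,E)$ in which edge $e$ has utility $u_e\ge0$ and can be enhanced by $\hat u_e\ge0$ at cost $c_e\ge0$. The vectors $u$ and $c$ are only known to lie in sets $\mathcal U$ and $\mathcal C$. Their upper-bound problem requires the best structure to reach a target $r$, and their lower-bound problem requires the worst one to do so.

The first requirement secures a single acceptable configuration, while the second tolerates no poor one. Seen side by side, they raise a question: how hard is it to secure a \emph{prescribed number} of acceptable configurations? Let $\Omega$ be the set of spanning trees, let $\tau=|\Omega|$, and let $y_T$ be the indicator vector of $T$. For an integer $1\le N\le\tau$ given in binary, the \emph{rank-$N$ enhancement problem} is
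\begin{subequations}\label{eq:rank}
\begin{align}
z_{\mathcal U}(N,r):=\min_{x\in\{0,1\}^E}\ &\max_{c\in\mathcal C}\ \langle c,x\rangle\\
\text{s.t. }\ &\Big|\Big\{T\in\Omega \;\Big|\; \min_{u\in\mathcal U}\langle u+\hat u\cdot x,y_T\rangle\ge r\Big\}\Big|\ge N .
\end{align}
\end{subequations}
The choices $N=1$ and $N=\tau$ give the upper- and lower-bound problems. We call \eqref{eq:rank} a \emph{majority} problem if $N>(\tau+1)/2$ and a \emph{minority} problem otherwise.

Near the median, concentration reduces the deterministic problem to a knapsack problem. At the two ends, the constraint refers to one optimal tree. The remaining ranks constrain exponentially small tails of the distribution of tree utilities, and neither simplification is available. With $n=|V|$, $m=|E|$ and $W=\max_e(u_e+\hat u_e)$, our results are as follows.

\begin{itemize}
\item We prove a decomposition theorem for Laplacian determinants (Theorem~\ref{thm:dec}). The decrease in the logarithm of the weighted tree count caused by weakening a set of edges is recovered, up to a controlled error, by single edges or by the edges incident to small disjoint vertex sets. The cost per unit of decrease grows by at most the factor $3+\log16<5.78$. This is the main technical result.

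\item For every majority rank, we obtain a deterministic $5.78$-approximation with target loss $10W\sqrt n$ (Theorem~\ref{thm:maj}). If utilities lie in a fixed positive range, as in the experiments of~\cite{RW}, the relative loss is $O(n^{-1/2})$.

\item We obtain a constant-factor approximation with no target loss for the cheapest set of edges whose deletion or weakening brings the weighted number of spanning trees below a given bound (Theorem~\ref{thm:count}).

\item For every minority rank, we obtain a $(2+\epsilon)$-approximation with target loss $O(W\sqrt{n\log m})$ (Theorem~\ref{thm:min}). Even with target loss $o(nW)$, the minority problem has no approximation scheme unless $\mathrm P=\mathrm{NP}$, and the majority problem has no factor below $2$ under the Small Set Expansion Hypothesis.
\end{itemize}
The rank guarantees extend to budgeted cost uncertainty and to the utility sets covered by the box approximation of~\cite{RW} (Proposition~\ref{prop:robust}).

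\subsection{Literature Review}
Three lines of work are relevant: the two extreme ranks, the optimization of tree counts, and the methods on which our proofs draw.

\subsubsection{The Extreme Ranks}
For deterministic data, rank $1$ is a spanning tree problem with one side constraint, for which Ravi and Goemans~\cite{RG} give an approximation scheme. Rank $\tau$ is a form of minimum spanning tree interdiction~\cite{FS}. For maximizing the tree weight under a budget, the ratio has improved from $14$~\cite{Zen} to $4$~\cite{LS} and recently to $2+\epsilon$~\cite{LWWY}. Ostrovsky, Rabani and Siman Tov~\cite{ORS} give a logarithmic ratio for the minimum-cost version.

We borrow from \cite{Zen,LS} the plan of computing two nested Lagrangian solutions and extracting part of their difference. Their extraction uses the components of the subgraphs of light edges, which determine the weight of a minimum spanning tree. These components do not determine the intermediate ranks, and Theorem~\ref{thm:dec} takes their place. We are not aware of earlier guarantees for such ranks.

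\subsubsection{Optimizing the Number of Spanning Trees}
The logarithm of the weighted tree count is submodular in the edge set. Greedy and convex programming methods therefore apply when the count is to be \emph{increased}~\cite{KSHD,LPYZ}. When it is to be decreased, the gain is supermodular, and a set of edges can be far more effective than its members taken one at a time. Tsen et al.~\cite{Tsen} identify the most vital single edges. We know of no previous constant-factor approximation for sets of edges.

\subsubsection{Spectral and Entropy Methods}
Disjointly supported test functions are central to higher-order Cheeger inequalities~\cite{LOT}, and Schild~\cite{Sch} uses Schur complements to avoid the square-root loss of Cheeger's inequality. Lemma~\ref{lem:term} derandomizes an expectation identity for determinantal sampling~\cite{DKM}, using a contraction and deletion martingale of the kind found in~\cite{LiS}. The concavity argument in Section~\ref{sec:min} comes from convex relaxations of determinant maximization~\cite{NS,AO}.

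\medskip
Section~\ref{sec:ref} reformulates the rank constraint, and Section~\ref{sec:dec} proves the decomposition theorem. Sections~\ref{sec:maj} and~\ref{sec:min} treat the majority and minority problems. Section~\ref{sec:hard} gives the hardness results, and Section~\ref{sec:con} concludes.

\paragraph{Notation.}
The graph is connected and may have parallel edges. Logarithms are natural, $a\cdot b$ is the componentwise product, and $w(P)=\sum_{e\in P}w_e$. For a plan $X\subseteq E$ with indicator $x$, we write $w_X=u+\hat u\cdot x$. We assume $W>0$ and put
\[
\sigma:=W\sqrt n,\qquad \alpha:=3+\log 16 .
\]
Algorithms are described in exact arithmetic. The constants in Theorems~\ref{thm:maj} and~\ref{thm:count} are rounded up, which absorbs the error of computing logarithms and exponentials to polynomially many bits.

\section{Reformulation via Partition Functions}\label{sec:ref}

This section removes the uncertainty and then replaces the rank constraint by constraints on weighted tree counts.

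\subsection{Reduction to Deterministic Data}
Write $z(N,r)$ for the value of \eqref{eq:rank} when $\mathcal U$ and $\mathcal C$ are single points.

\begin{definition}[Approximation with Target Loss]
A \emph{$\rho$-approximation with target loss $\eta$} is a polynomial-time algorithm that, whenever $z(N,r)<\infty$, returns a plan of cost at most $\rho\,z(N,r)$ under which at least $N$ trees have utility at least $r-\eta$.
\end{definition}

Let $\underline u_e=\min_{u\in\mathcal U}u_e$, and suppose that $\mathcal U$ is a full-dimensional polytope with $\underline u>0$. Lemma~1 of~\cite{RW} provides a number $\lambda_{\mathcal U}$, at most the largest relative width of a coordinate of $\mathcal U$, such that
\begin{equation}\label{eq:box}
\langle\underline u+\hat u\cdot x,y_T\rangle\le\min_{u\in\mathcal U}\langle u+\hat u\cdot x,y_T\rangle\le(1+\lambda_{\mathcal U})\langle\underline u+\hat u\cdot x,y_T\rangle\qquad\text{for all }x,T.
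\end{equation}

\begin{proposition}\label{prop:robust}
Let $\mathcal C=\{\tilde c+\hat c\cdot\xi\mid\xi\in[0,1]^E,\ \sum_e\xi_e\le\Gamma\}$ with $\tilde c,\hat c\ge0$. Then $m+1$ calls to a $\rho$-approximation with target loss $\eta$ give a feasible solution of \eqref{eq:rank} of robust cost at most $\rho\,z_{\mathcal U}\big(N,(1+\lambda_{\mathcal U})(r+\eta)\big)$, whenever this value is finite.
\end{proposition}
\begin{proof}
The robust cost of a binary $x$ is the minimum of $\Gamma\theta+\langle\tilde c+(\hat c-\theta)_+,x\rangle$ over $\theta\in\{0\}\cup\{\hat c_e\mid e\in E\}$~\cite{BS}. For each such $\theta$, run the algorithm with these linear costs, utilities $\underline u$ and target $r+\eta$, and keep the plan of least robust cost. The first inequality in \eqref{eq:box} makes every output feasible. The second makes an optimal plan for the inflated target feasible in every run.
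\end{proof}

From now on, $u$ and $c$ are deterministic.

\subsection{Ranks and Weighted Tree Counts}
Fix a root $0\in V$. For conductances $a\in\mathbb R^E_{>0}$, let $\En_a(f)=\sum_{e=ij}a_e(f_i-f_j)^2$, and let $L_a$ be the matrix of this form on functions with $f_0=0$. By the matrix-tree theorem,
\[
Z(a):=\sum_{T\in\Omega}\prod_{e\in T}a_e=\det L_a .
\]
The effective resistance is given by $1/R_a(i,j)=\min\{\En_a(f)\mid f_i-f_j=1\}$. The \emph{tree measure} of $a$ selects $T$ with probability proportional to $\prod_{e\in T}a_e$. We use three standard facts~\cite{LP}.
\begin{itemize}
\item[(F1)] Edge $e$ lies in the random tree with probability $a_eR_a(e)$. These probabilities sum to $n-1$, and distinct edges are negatively correlated.
\item[(F2)] Identifying two vertices $i,j$ multiplies $Z(a)$ by $R_a(i,j)$ and increases no effective resistance.
\item[(F3)] Minimizing $\En_a$ over the values outside a vertex set gives the energy of a connected network on that set, the Schur complement. It has the same effective resistances.
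\end{itemize}

By (F1), the variance of $w(T)$ under any tree measure is at most $\sigma^2$ for $w\in[0,W]^E$. Hence, for $\tau/4<N\le3\tau/4$, the $N$th largest utility is within $2\sigma$ of the average utility, which is linear in $x$. The next lemma handles all ranks.

\begin{lemma}\label{lem:rank}
Let $w\in[0,W]^E$ and $1\le k\le(\tau+1)/2$. Let $q^+$ and $q^-$ be the $k$th largest and the $k$th smallest of the numbers $w(T)$. For $\beta\in\mathcal B:=\{j/\sigma\mid j=1,\dots,m\}$, define
\[
\psi^+_\beta(w):=\frac{\log Z(e^{\beta w})-\log k}{\beta},\qquad
\psi^-_\beta(w):=\frac{\log k-\log Z(e^{-\beta w})}{\beta}.
\]
Then $q^+\le\min_{\beta\in\mathcal B}\psi^+_\beta(w)\le q^++6\sigma$ and $q^--6\sigma\le\max_{\beta\in\mathcal B}\psi^-_\beta(w)\le q^-$.
\end{lemma}
\begin{proof}
The second statement is the first applied to $W-w$. The bound $q^+\le\psi^+_\beta(w)$ follows from $Z(e^{\beta w})\ge ke^{\beta q^+}$.

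For the other bound, let $\mu_j$ be the mean of $w(T)$ under the tree measure of $e^{\beta w}$ with $\beta=j/\sigma$, for $0\le j\le m$. The derivative of the mean in $\beta$ is the variance, so $\mu_{j}\le\mu_{j-1}+\sigma$. By Chebyshev's inequality, the trees with $|w(T)-\mu_j|\le2\sigma$ have probability at least $3/4$. Fewer than $k$ trees exceed $q^+$, so $\mu_0\le q^++2\sigma$.

Suppose $\mu_m\le q^++2\sigma$, and take $\beta=m/\sigma$. Then $\log Z(e^{\beta w})$ equals $\beta\mu_m$ plus an entropy that is at most $\log\tau\le m$. Thus $\psi^+_\beta(w)\le q^++3\sigma$.

Otherwise, take the first $j\ge1$ with $\mu_j>q^++2\sigma$ and put $\beta=j/\sigma$. Then $\mu_j\le q^++3\sigma$. Every tree within $2\sigma$ of $\mu_j$ exceeds $q^+$, so there are fewer than $k$ of them. Therefore $\frac34Z(e^{\beta w})\le ke^{\beta(q^++5\sigma)}$, and $1/\beta\le\sigma$ gives $\psi^+_\beta(w)\le q^++6\sigma$.
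\end{proof}

A majority constraint thus asks for a \emph{small} weighted tree count at one of $m$ values of $\beta$. The next section studies how such a count decreases.

\section{Decomposition of the Determinant Gain}\label{sec:dec}

\begin{definition}[Gain Function]
Let $0<a'\le a$ be conductance vectors. For $P\subseteq E$, let $a^P$ equal $a'$ on $P$ and $a$ elsewhere. The \emph{gain} of $P$ is $g(P):=\log Z(a)-\log Z(a^P)$.
\end{definition}

The mixed second derivatives of $\log Z$ in the variables $\log a_e$ are covariances of distinct edges, so they are nonpositive by (F1). Consequently, weakening an edge gains more when other edges have already been weakened. In particular, $g$ is nondecreasing and supermodular.

Throughout this section, fix $S\subseteq E$ and assume $a'=a$ outside $S$. Let $\kappa$ be an upper bound on all $\log(a_e/a'_e)$, and put
\[
d:=a-a',\qquad \ell:=\sum_{e\in S}d_eR_a(e),\qquad S[U]:=\{e\in S\mid e\text{ has an end in }U\}.
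\]
By (F1), $g(\{e\})=-\log(1-d_eR_a(e))$. Supermodularity then gives
\begin{equation}\label{eq:single}
g(P)\ge\sum_{e\in P}d_eR_a(e)\qquad\text{for all }P\subseteq S .
\end{equation}
So $\ell$ is an amount of gain that can be collected edge by edge.

\begin{example}
In the complete graph with $a=1$, $a'=e^{-\kappa}$ and $S=E$, we have $g(S)=(n-1)\kappa$ but $\ell\le n-1$. For large $\kappa$, single edges miss almost all of the gain. Each vertex star gains at least $\kappa$, and the stars cover every edge twice.\hfill$\triangle$
\end{example}

The following theorem shows that, in every network, the gain in excess of a constant multiple of $\ell$ is carried by similar pieces.

\begin{theorem}\label{thm:dec}
Given vertex weights $\omega\ge0$ and $\Theta>0$, one can compute in polynomial time disjoint sets $U_1,\dots,U_p\subseteq V$ and numbers $\gamma_1,\dots,\gamma_p$ such that
\begin{itemize}
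\item[(i)] $\omega(U_j)\le2\Theta$ and $\gamma_j\le\kappa|U_j|$ for all $j$;
\item[(ii)] $g\big(\bigcup_{j\in I}S[U_j]\big)\ge\sum_{j\in I}\gamma_j$ for every $I\subseteq\{1,\dots,p\}$;
\item[(iii)] $\sum_j\gamma_j\ge g(S)-(\alpha-2)\ell-\kappa\,\omega(V)/\Theta$.
\end{itemize}
\end{theorem}

The proof merges vertices two at a time and loses $\log4$ per merge. Merging all $n$ vertices would lose too much, so we first select $O(\ell)$ terminals that carry almost all of the gain.

\subsection{Terminals and Level Sets}

For $K\subseteq V\setminus\{0\}$, let $g_K$ be the gain of $S$ in the graph obtained by identifying $K$ with the root.

\begin{lemma}\label{lem:term}
One can find in polynomial time a set $K$ with $g_K+|K|\log4\le(1+\log16)\ell$.
\end{lemma}
\begin{proof}
Start from conductances $a$ and process the edges of $S$ in turn. Each edge $f$ is either contracted and added to a set $J$, or weakened to $a'_f$. Let $R$ denote resistance in the current network, and consider
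\[
\Psi:=\sum_{e\in S}d_eR(e)+(\log16)\Big(|J|+\sum_{e\in S\text{ unprocessed}}d_eR(e)\Big).
\]
Initially $\Psi=(1+\log16)\ell$. If $R(f)=0$, weaken $f$, which changes nothing. Otherwise, let $Y_{ef}=b_e^\intercal L^{-1}b_f$, where $L$ is the current Laplacian and $b_e,b_f$ are incidence vectors. By the rank-one update formula, contracting and weakening change $R(e)$ by
\[
-\frac{Y_{ef}^2}{R(f)}\qquad\text{and}\qquad\frac{d_fY_{ef}^2}{1-d_fR(f)},
\]
respectively. If we contracted with probability $d_fR(f)<1$, every resistance would keep its expectation, and $|J|$ would grow by $d_fR(f)$ in expectation. So $\Psi$ would keep its expectation. Hence one of the two choices does not increase $\Psi$, and we make that choice.

The final network is $\mathcal G/J$ with conductances $a'$. Let $K$ consist of the non-root ends of the edges in $J$, so that $|K|\log4\le|J|\log16$. In the graph with $K$ identified with the root, concavity of $\log\det$ gives
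\[
g_K\le\operatorname{tr}\big(L_{a'}^{-1}(L_a-L_{a'})\big)=\sum_{e\in S}d_eR_{a'}(e).
\]
This graph arises from $\mathcal G/J$ by further identifications, so by (F2) the sum is at most the first term of the final $\Psi$.
\end{proof}

Fix this set $K$ of \emph{terminals}. For $C\subseteq K$, let $h_C$ be the function that equals the indicator of $C$ on $K\cup\{0\}$ and is harmonic for $a'$ elsewhere. Define
\[
Q_C:=\{v\in V\mid h_C(v)>1/2\},\qquad f_C:=(2h_C-1)_+ .
\]
The function $f_C$ vanishes outside $Q_C$ and agrees with $h_C$ on $K\cup\{0\}$.

\begin{lemma}\label{lem:level}
If $C\subseteq C'$, then $Q_C\subseteq Q_{C'}$. If $C\cap C'=\emptyset$, then $Q_C\cap Q_{C'}=\emptyset$. Moreover, $\En_{a'}(f_C)\le2\En_{a'}(h_C)$.
\end{lemma}
\begin{proof}
The first two claims hold because $h_C$ is additive in $C$ and takes values in $[0,1]$. Along each edge, the increment of $f_C$ is between $0$ and $2$ times the increment of $h_C$. Writing $\En_{a'}(\cdot,\cdot)$ for the bilinear form, we get $\En_{a'}(f_C)\le2\En_{a'}(f_C,h_C)$. The right side equals $2\En_{a'}(h_C)$, since $f_C-h_C$ vanishes on $K\cup\{0\}$ and $h_C$ is harmonic elsewhere.
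\end{proof}

\begin{lemma}\label{lem:merge}
Partition $K\cup\{0\}$ into at least two clusters, and identify the vertices of each cluster. In the resulting graph, there are a cluster $C\not\ni0$ and a cluster $C'\ne C$ with $\En_{a'}(h_C)\,R_{a'}(C,C')\le2$.
\end{lemma}
\begin{proof}
Take the Schur complement of $a'$ onto the clusters, with conductances $s_{CC'}$. For a non-root cluster, $\sum_{C'}s_{CC'}=\En_{a'}(h_C)$. If there are $k$ non-root clusters, then (F1) and (F3) give $\sum_C\sum_{C'}s_{CC'}R_{a'}(C,C')=2k$. Hence some non-root $C$ has $\sum_{C'}s_{CC'}R_{a'}(C,C')\le2$. Choose the $C'$ of least resistance to $C$.
\end{proof}

\subsection{Construction of the Pieces}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Start with singleton clusters on $K\cup\{0\}$. Call a non-root cluster $C$ \emph{heavy} if $\omega(Q_C)>\Theta$. Until only the root cluster remains, repeat the following step. If there is a heavy cluster, merge it into the root cluster. Otherwise, take $C$ and $C'$ from Lemma~\ref{lem:merge}, \emph{record} $C$, and merge the two.

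At step $t$, let $R_t$ and $R'_t$ be the resistances between the two merged clusters under $a$ and $a'$, in the graph with all current clusters identified. Then $1\le R'_t/R_t\le e^\kappa$, and repeated use of (F2) gives
\begin{equation}\label{eq:tele}
g(S)=g_K+\sum_t\log(R'_t/R_t).
\end{equation}
Give the cluster recorded at step $t$ the value $\log(R'_t/R_t)-\log4$. A \emph{group} is a cluster at the moment when it joins the root cluster, so the groups partition $K$. For the $j$th group, let $U_j$ be the union of the sets $Q_C$ over the recorded clusters $C$ contained in it, and let $\gamma_j$ be their total value. The sets $U_j$ are disjoint by Lemma~\ref{lem:level}.

For (iii), note that at most $|K|$ steps record a cluster. The heavy clusters are disjoint, and so are their sets $Q_C$. Thus at most $\omega(V)/\Theta$ steps merge a heavy cluster, and each contributes at most $\kappa$ to \eqref{eq:tele}. Lemma~\ref{lem:term} and $\alpha-2=1+\log16$ now give (iii).

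For (ii), let $P=\bigcup_{j\in I}S[U_j]$. Let $F$ be the matrix whose columns are the functions $f_C$ for the recorded clusters in the groups of $I$. The products below range over the corresponding steps.

Consider the cluster $C$ recorded at step $t$, with partner $C'$. A cluster recorded later is a union of clusters of step $t$, and it contains both $C$ and $C'$ or neither. Hence $f_C$ plus any linear combination of later columns is constant on each cluster of step $t$, and its values on $C$ and $C'$ differ by $1$. Its $\En_a$-energy is therefore at least $1/R_t$. Gram--Schmidt orthogonalization in reverse order of time yields
\[
\det(F^\intercal L_aF)\ge\prod_t\frac1{R_t}.
\]
In particular, the columns are linearly independent. Every edge along which $f_C$ varies has an end in $Q_C$, so $a^P=a'$ on that edge. Lemmas~\ref{lem:level} and~\ref{lem:merge} give $\En_{a^P}(f_C)\le4/R'_t$, and Hadamard's inequality gives
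\[
\det(F^\intercal L_{a^P}F)\le\prod_t\frac4{R'_t}.
\]
All generalized eigenvalues of the pair $(L_a,L_{a^P})$ are at least $1$. By interlacing, their product cannot increase under restriction to a subspace. Therefore
\[
g(P)\ge\log\frac{\det(F^\intercal L_aF)}{\det(F^\intercal L_{a^P}F)}\ge\sum_t\log\frac{R'_t}{4R_t}=\sum_{j\in I}\gamma_j .
\]

For (i), the functions $f_C$ of group $j$ are linearly independent and supported in $U_j$. So there are at most $|U_j|$ of them, and each has value at most $\kappa$. If the group is itself recorded, then it is not heavy and $\omega(U_j)\le\Theta$. If it is a heavy singleton, then $U_j=\emptyset$. Otherwise it is a heavy cluster formed from two clusters $C,C'$ that were not heavy, and $U_j\subseteq Q_C\cup Q_{C'}$.
\end{proof}

The algorithms use the theorem in the following form.

\begin{corollary}\label{cor:ext}
Let $g^-:=g(S)-\kappa\,\omega(V)/\Theta$ and $0<\Delta\le g^-/\alpha$. One can compute $P,P'\subseteq S$ with
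\[
c(P)\le\alpha\Delta\,\frac{c(S)}{g^-}\qquad\text{and}\qquad g(P\cup P')\ge\Delta ,
\]
such that either $P'$ is a single edge and $g(P)\ge\Delta-\kappa$, or $P'=S[U]$ with $\omega(U)\le2\Theta$ and $g(P)\ge\Delta-\kappa|U|$.
\end{corollary}
\begin{proof}
If $\ell\ge g^-/\alpha$, use the single edges as pieces, with values $d_eR_a(e)\le1-e^{-\kappa}\le\kappa$. Otherwise, use the sets $S[U_j]$ with $\gamma_j>0$. Their total value is at least $2g^-/\alpha$ by (iii), and their total cost is at most $2c(S)$ because the $U_j$ are disjoint.

In both cases, the total value is at least $\Delta$, and the ratio of total cost to total value is at most $\alpha c(S)/g^-$. By \eqref{eq:single} or (ii), any union of pieces gains at least the sum of their values. Sort the pieces by increasing cost per value, and take the shortest prefix of value at least $\Delta$. Let $P'$ be its last piece and $P$ the union of the others.
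\end{proof}

\section{Approximation for Majority Enhancement}\label{sec:maj}

We apply the decomposition first to general utilities, with a small target loss, and then to tree counts, with none.

\subsection{General Utilities}

\begin{theorem}\label{thm:maj}
For $N>(\tau+1)/2$, rank-$N$ enhancement has a deterministic $5.78$-approximation with target loss $10W\sqrt n$.
\end{theorem}
\begin{proof}
Put $k=\tau-N+1$, so that a plan is feasible exactly when its $k$th smallest tree utility is at least $r$. For $\beta\in\mathcal B$, take $a=e^{-\beta u}$, $a'=e^{-\beta(u+\hat u)}$ and $\kappa=\beta W$. Then $\psi^-_\beta(w_X)=\psi^-_\beta(u)+g(X)/\beta$. Set
\[
\Delta_\beta:=\beta\big(r-6\sigma-\psi^-_\beta(u)\big),\qquad z_\beta:=\min\{c(X)\mid g(X)\ge\Delta_\beta\}.
\]
By Lemma~\ref{lem:rank}, $z_\beta\le z(N,r)$ for some $\beta$. By the same lemma, any $X$ with $g(X)\ge\Delta_\beta-3\beta\sigma$ has target loss at most $9\sigma$. It suffices to find such an $X$ of cost at most $\alpha z_\beta$ for each $\beta$ with $z_\beta<\infty$, and to return the cheapest.

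The Lov\'asz extension of $g$ is concave, so we can minimize $\langle c,x\rangle$ over the points $x\in[0,1]^E$ at which it is at least $\Delta_\beta$~\cite{GLS}. The level sets of an optimal point form a chain. Reoptimizing the weights on this chain is a linear program with two constraints, and it gives $S_1\subseteq S_2$ and $\theta\in[0,1]$ with
\[
(1-\theta)g(S_1)+\theta g(S_2)\ge\Delta_\beta,\qquad(1-\theta)c(S_1)+\theta c(S_2)\le z_\beta .
\]
Let $S=S_2\setminus S_1$ and $g_1(P)=g(S_1\cup P)-g(S_1)$. This is the gain function of the network with initial conductances $a^{S_1}$. We claim that we can find $P\subseteq S$ with
\[
c(P)\le\alpha\theta c(S),\qquad g_1(P)\ge\theta g_1(S)-3\kappa\sqrt n .
\]
If $\theta\ge1/\alpha$, take $P=S$. Otherwise, let $\omega=1$ and $\Theta=\sqrt n$, so that $g^-=g_1(S)-\kappa\sqrt n$. If $\theta g^-\le0$, take $P=\emptyset$. In the remaining case, apply Corollary~\ref{cor:ext} with $\Delta=\theta g^-$ and discard $P'$, which loses at most $2\kappa\sqrt n$. This proves the claim. Since $\kappa\sqrt n=\beta\sigma$, the plan $X=S_1\cup P$ has the required gain, and its cost is at most $\alpha z_\beta$.
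\end{proof}

\subsection{Tree Counts Without Target Loss}

Theorem~\ref{thm:maj} is informative only when the target is large compared with $W\sqrt n$. The simplest instances at the other extreme are already a basic counting problem.

\begin{example}\label{ex:count}
Let $u=0$, $\hat u=1$ and $r=1$. A tree reaches the target exactly when it contains an enhanced edge. Problem~\eqref{eq:rank} then asks for the cheapest edge set $X$ such that $\mathcal G-X$ has at most $\tau-N$ spanning trees. With $a=1$ and $a'=1/(4\tau)$, this condition is equivalent to $Z(a^X)\le\tau-N+1/2$.\hfill$\triangle$
\end{example}

\begin{theorem}\label{thm:count}
Given rational conductances $0<a'\le a$, costs $c\ge0$ and a bound $M\ge Z(a')$, a deterministic polynomial-time algorithm finds $X\subseteq E$ with $Z(a^X)\le M$ whose cost is at most $75$ times the minimum.
\end{theorem}
\begin{proof}
Weaken all edges of cost zero in advance. The constraint is $g(X)\ge\Delta:=\log(Z(a)/M)$, and we may assume $\Delta>0$. Let $X^*$ be optimal. By trying a geometric sequence of values, we may assume that we know $B$ with $c(X^*)\le B\le1.01\,c(X^*)$. Only edges of cost at most $B$ are considered below.

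\emph{Algorithm.} Start with $A=\emptyset$. In each round, put
\[
\delta:=\Delta-g(A),\qquad\lambda:=\frac{\delta}{2B},\qquad\kappa:=\frac32\delta+\log4,\qquad g_A(P):=g(A\cup P)-g(A).
\]
Let $\tilde g\le g_A$ be the gain function with initial conductances $a^A$ in which an edge $e\notin A$ is weakened only to $\max\{a'_e,e^{-\kappa}a_e\}$. Compute a set $S$ disjoint from $A$ that maximizes $\tilde g(S)-\lambda c(S)$, by submodular minimization~\cite{GLS}. If $g_A(S)<\delta$, add $S$ to $A$ and continue. Otherwise the round is the last, and we complete $A$ as described at the end of the proof.

\emph{Effect of the cap.} Under the tree measure of $a^A$, the number $e^{-g_A(P)}$ is the mean of $\pi_T=\prod_{e\in T\cap P}a'_e/a_e$. The capped product either equals $\pi_T$ or is at most $e^{-\kappa}$. In both cases it is at most $e^{-\kappa}+(1-e^{-\kappa})\pi_T$. Hence
\[
\tilde g(P)\ge\varphi(g_A(P)),\qquad\text{where }\varphi(s):=-\log\big(e^{-\kappa}+(1-e^{-\kappa})e^{-s}\big).
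\]
The function $\varphi$ is increasing and concave, with $\varphi(0)=0$. The inequality $\varphi(2\delta)\ge\frac32\delta$ is equivalent to $1-y^4\le4(1-y)$ for $y=e^{-\delta/2}$, and so it holds. By concavity, $\tilde g(X^*\setminus A)\ge\varphi(\delta)\ge\frac34\delta>\lambda B$. Thus $S\ne\emptyset$ in every round, and there are at most $m$ rounds.

\emph{Cost before the last round.} In every round,
\begin{equation}\label{eq:surplus}
g(X^*\cup A\cup S)-g(X^*\cup A)\ge\tilde g(S)-\tilde g(S\cap X^*)\ge\lambda\,c(S\setminus X^*).
\end{equation}
The first inequality holds because the left side weakens $S\setminus X^*$ at least as much, starting from a network in which the other edges are at least as weak. The second is the optimality of $S$.

Now consider a round that is not the last. Since $\lambda$ never increases, summing \eqref{eq:surplus} over this round and the earlier ones gives
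\[
g(X^*\cup A\cup S)\ge\Delta+\lambda\,c\big((A\cup S)\setminus X^*\big).
\]
On the other hand, the optimality of $S$ gives $\tilde g(S\cup(X^*\setminus A))\le\tilde g(S)+\lambda B<\frac32\delta$. Therefore $g_A(S\cup X^*)<2\delta$, that is, $g(X^*\cup A\cup S)<\Delta+\delta$. Comparing the two bounds shows that $c((A\cup S)\setminus X^*)<2B$. Hence $c(A)\le3B$ when the last round begins.

\emph{The last round.} If $c(S)\le29B$, return $A\cup S$. Otherwise we use $\tilde g(S)\ge\lambda c(S)$ to find a cheaper subset of $S$ with $\tilde g$-gain at least $\delta$.

If $\delta\ge1$, then $\kappa\le3\delta$. Let $\omega_v=c(S[\{v\}])$ and $\Theta=20B$. Then $\omega(V)\le2c(S)$ and
\[
g^-\ge\frac{\delta c(S)}{2B}-\frac{6\delta c(S)}{20B}=\frac{\delta c(S)}{5B}\ge\alpha\delta .
\]
Corollary~\ref{cor:ext}, applied to $\tilde g$, gives a set of gain at least $\delta$ and cost at most $5\alpha B+40B<69B$.

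If $\delta<1$, then $\kappa<3$. Let $p_e$ be the probability of edge $e$ under the tree measure of $a^A$, and let $\kappa_e\le\kappa$ be its capped logarithmic reduction. Jensen's inequality gives
\[
\tilde g(S)\le\sum_{e\in S}p_e\kappa_e\le4\sum_{e\in S}p_e(1-e^{-\kappa_e})=4\ell .
\]
So $\ell\ge\delta c(S)/(8B)\ge\delta$. By \eqref{eq:single}, taking single edges in order of cost per value reaches gain $\delta$ at cost at most $8B+B$.

In all cases, the returned set is feasible and costs at most $72B$.
\end{proof}

Theorem~\ref{thm:count} solves the instances of Example~\ref{ex:count} within a constant factor for every $N$. We have not tried to optimize the constant.

\section{Approximation for Minority Enhancement}\label{sec:min}

For the remaining ranks, we add one entropy constraint to the linearized upper-bound formulation. Let $\phi(s)$ be the largest entropy of a distribution on $\Omega$ with edge marginals $s$, and let $D(p\|q)$ be the relative entropy of two Bernoulli distributions. Consider
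\begin{subequations}\label{eq:ent}
\begin{align}
\min_{s,t,x}\ &\langle c,x\rangle\\
\text{s.t. }\ &s\in\operatorname{conv}\{y_T\mid T\in\Omega\},\quad0\le t\le x,\quad0\le s-t\le1-x,\\
&\langle u,s\rangle+\langle\hat u,t\rangle\ge r,\label{eq:entu}\\
&\phi(s)-\sum_es_eD(t_e/s_e\,\|\,x_e)\ge\log N.\label{eq:enth}
\end{align}
\end{subequations}

\begin{theorem}\label{thm:min}
For $N\le(\tau+1)/2$ and fixed $\epsilon>0$, rank-$N$ enhancement has a randomized $(2+\epsilon)$-approximation with target loss $O(W\sqrt{n\log m})$.
\end{theorem}
\begin{proof}
Given a feasible plan $x$, let $s$ be the marginals of the uniform distribution on $N$ successful trees, and let $t=s\cdot x$. The relative entropies vanish, so \eqref{eq:ent} is a relaxation.

By maximum-entropy duality,
\[
\phi(s)+\sum_es_e\log s_e=\inf_{\xi\in\mathbb R^E}\big\{\log Z(s\cdot e^\xi)-\langle\xi,s\rangle\big\},
\]
which is concave in $s$ because $\log\det$ is concave. The left side of \eqref{eq:enth} equals this function minus the convex function
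\[
\sum_e\Big[t_e\log\frac{t_e}{x_e}+(s_e-t_e)\log\frac{s_e-t_e}{1-x_e}\Big].
\]
So the program is convex. For every $s$, the value $\phi(s)$ and a tree measure approximating the maximum-entropy distribution can be computed to exponential accuracy in polynomial time~\cite{SV}. A search over the budget and the ellipsoid method~\cite{GLS} give a point of cost at most $(1+\epsilon)z(N,r)$ that violates only \eqref{eq:enth}, and by at most $1$.

Draw $T$ from the maximum-entropy distribution with marginals $s$. Given $T$, put each edge $e$ into $X$ independently, with probability $t_e/s_e$ if $e\in T$ and $x_e$ otherwise. Then $\Pr[e\in X]\le t_e+x_e\le2x_e$, and $\Ex\,w_X(T)\ge r$ by \eqref{eq:entu}. The mutual information $I(T;X)$ is at most the mean relative entropy of the law of $X$ given $T$ from any fixed law. Taking the product law with marginals $x$ gives
\[
I(T;X)\le\sum_es_eD(t_e/s_e\,\|\,x_e),\qquad\text{so}\qquad H(T\mid X)\ge\log N-1 .
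\]
The Gibbs variational principle, applied to the law of $T$ given $X$, gives $\Ex\log Z(e^{\beta w_X})\ge\beta r+\log N-1$. With $k=N$, this implies $\Ex\,\psi^+_\beta(w_X)\ge r-\sigma$ for all $\beta\in\mathcal B$.

It remains to bound the fluctuations. As a function of the enhancement vector, $\psi^+_\beta$ is convex. Its gradient has entries $\hat u_ep_e$, where $p$ is a vector of tree marginals, so its Euclidean norm is at most $\sigma$. Given $T$, Talagrand's inequality for convex Lipschitz functions of independent bounded variables~\cite{Tal} shows that a deviation of $b\sigma$ from the conditional mean has probability $O(e^{-\Omega(b^2)})$. The conditional mean changes by at most $W$ when one coordinate of $y_T$ changes. Under a tree measure, such a function falls $b\sigma$ below its mean with probability at most $e^{-b^2/8}$~\cite{PP}.

Take $b=O(\sqrt{\log m})$, and combine a union bound over $\mathcal B$ with Markov's inequality for the cost. With probability $\Omega(\epsilon)$, we have $c(X)\le2(1+\epsilon)^2z(N,r)$ and $\min_\beta\psi^+_\beta(w_X)\ge r-O(\sigma\sqrt{\log m})$. The second condition can be checked, so we repeat the rounding and keep the cheapest plan that satisfies it. Lemma~\ref{lem:rank} and a rescaling of $\epsilon$ complete the proof.
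\end{proof}

\section{Limits of Approximation}\label{sec:hard}

The Small Set Expansion Hypothesis~\cite{RS} states that for every $\zeta>0$ there is $\delta>0$ for which the following problem is NP-hard. Given a graph with $n$ vertices and all weighted degrees equal to $1$, and with $k=\delta n$, decide whether some $k$-set has boundary weight at most $\zeta k$ or every $k$-set has boundary weight at least $(1-\zeta)k$. The next proof is Manurangsi's argument for minimum $k$-cut~\cite{Man}. We include it to verify that it tolerates target loss.

\begin{proposition}\label{prop:sse}
Under this hypothesis and $\mathrm P\ne\mathrm{NP}$, the majority problem has no $(2-\epsilon)$-approximation with target loss $o(nW)$ for any fixed $\epsilon>0$.
\end{proposition}
\begin{proof}
Use the edge weights as costs, and add edges of cost zero to make the graph connected. Set $u=0$, $\hat u=1$, $N=\tau$ and $r=k$. The least tree utility under $X$ is one less than the number of components of $\mathcal G-X$. In the first case, enhancing all edges that meet the given set costs at most $(1+\zeta)k/2$ and reaches the target.

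In the second case, suppose $\mathcal G-X$ has at least $(1-\zeta)k$ components. At most $\zeta k$ of them have more than $1/(\zeta\delta)$ vertices. For large $n$, some union $U$ of the others has between $(1-3\zeta)k$ and $k$ vertices. The weight inside $U$ is at most $\zeta k/2$, because $U$ is contained in a $k$-set. Its boundary lies in $X$ and has weight at least $(1-4\zeta)k$. The ratio of the two costs tends to $2$ as $\zeta\to0$.
\end{proof}

Rank $1$ and the median both admit approximation schemes with target loss $O(\sigma)$. The ranks between them do not.

\begin{proposition}
Unless $\mathrm P=\mathrm{NP}$, there is $\epsilon>0$ such that the minority problem has no $(1+\epsilon)$-approximation with target loss $o(nW)$.
\end{proposition}
\begin{proof}
For some $\zeta>0$, it is NP-hard to decide whether a cubic graph on $\nu$ vertices has a vertex cover of size $k$ or none of size below $(1+\zeta)k$~\cite{CC}. We may assume $\nu/2\le k\le\nu$. Join a root to every vertex by a \emph{spoke} with $\hat u_e=c_e=1$. Set $\hat u_e=0$ on the other edges, $u=0$, $r=k$ and $N=4^{\nu-k}$. The Laplacian eigenvalues of the cubic graph lie in $[0,6]$ and have mean $3$. Hence $\tau\ge7^{\nu/2}\ge2N$, and the instance is a minority problem.

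For a vertex set $Y$, let $A_Y$ be the adjacency matrix of the cubic graph with $Y$ removed, and let $e_Y$ be its number of edges. The number of trees containing all spokes of $Y$ is
\[
\det(4I-A_Y)=4^{\nu-|Y|}\exp\Big(-\sum_{j\ge2}\frac{\operatorname{tr}A_Y^j}{j4^j}\Big)\le4^{\nu-|Y|}e^{-e_Y/16},
\]
with equality for a vertex cover. So a cover of size $k$ gives a feasible plan of cost $k$.

In the other case, let $k'=\lceil k-\epsilon\nu\rceil$. Every $k'$-set $Y$ has $e_Y\ge\zeta k$. Under a plan with at most $(1+\epsilon)k$ spokes, the number of trees of utility at least $k'$ is therefore at most
\[
\binom{\lfloor(1+\epsilon)k\rfloor}{k'}\,4^{\nu-k'}e^{-\zeta k/16}\le N\,e^{O(\epsilon\log(1/\epsilon))\nu-\zeta\nu/32}.
\]
This is less than $N$ for a small enough constant $\epsilon$ and large $\nu$.
\end{proof}

\section{Conclusion}\label{sec:con}
This paper places the lower- and upper-bound enhancement problems at the ends of a single family, indexed by the number of spanning trees that must reach the target. Every member admits a constant-factor approximation with target loss $O(W\sqrt{n\log m})$. For the majority ranks, the result follows from a decomposition of the determinant gain into single edges and level sets of harmonic functions. The same decomposition approximates the cheapest reduction of a tree count with no loss in the target.

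The best factor for the majority problem remains open. Theorem~\ref{thm:maj} and Proposition~\ref{prop:sse} place it between $2$ and $5.78$ under the Small Set Expansion Hypothesis. The factor $2$ in our analysis comes from the two ends of an edge, and the rest comes from the term $(\alpha-2)\ell$ in Theorem~\ref{thm:dec}. The target loss is small only on large networks, and we have not evaluated the algorithms computationally.

\end{document}
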